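\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{lemma}{Lemma}
\newcommand{\m}[1]{\mathbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the Convexity of $w$-Optimization in the Split Covariance Intersection Filter: A Least-Squares Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The split covariance intersection filter (split CIF) fuses two estimates using a weight $w$ that minimizes the determinant of the fused covariance. Li proved that this determinant and its logarithm are convex in $w$ when each source covariance is positive definite and is split into two positive semi-definite parts. This note gives a short proof under the same assumptions. One least-squares identity, applied twice, shows that each pivot of the fused information matrix is a minimum of affine functions of $w$, and convexity follows at once. The proof uses no matrix derivative, no trace inequality and no concavity theorem for matrices. An appendix shows, again under the same assumptions, that the log-determinant and the trace of the fused covariance have non-negative derivatives of every positive even order on $(0,1)$, as Li conjectured in 2026.
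\end{abstract}

\section{Introduction}

The split covariance intersection filter (split CIF) goes back to \cite{Julier2001}, and its theory was developed in \cite{Li2013}. It combines estimates whose errors have one independent part and one part of unknown correlation. Each fusion requires the choice of a scalar weight, a step known as \textit{w}-optimization. Li \cite{Li2021} proved that this step is a convex problem. That proof expands the second derivative of a log-determinant into traces, bounds two groups of terms by a trace inequality devised for the purpose, and rearranges the remainder into a square.

The closest later work is that of Cros \textit{et al.} \cite[Lemma 6]{Cros2023}. In a nonsingular setting, they compute the second derivative of the fused information matrix and show that it is negative definite. Li's result can be deduced from their lemma, the concavity and monotonicity of $\ln\det$ on positive definite matrices, and a limiting argument for singular data. This is the shortest route through earlier work that we know of.

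This note replaces all of those ingredients by one completion of the square, which covers singular data directly. The tools are classical. Lemma~\ref{lm:ls} is the minimum-norm formula of weighted least squares. Its first use below is a form of the minimum principle for parallel sums \cite{Anderson1969}, and its second use is Bellman's way of proving Bergstr\"om's determinant inequality \cite{Bellman1955}. Our contribution is to combine the two so that $w$ appears only affinely. Section~\ref{sec:convex} contains the whole proof. The Appendix is a supplement that uses the same affine dependence to prove the conjecture of \cite{Li2026b}.

\section{The \textit{w}-optimization problem} \label{sec:problem}

We keep the setting of \cite{Li2021}. All matrices are real. We write $\m{M}\geq 0$ or $\m{M}>0$ when $\m{M}$ is symmetric and positive semi-definite or positive definite, respectively. Let $\m{P}_{1d},\m{P}_{1i},\m{P}_{2d},\m{P}_{2i}\geq 0$ be $n\times n$ matrices, and for $w\in(0,1)$ put
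\begin{align} \label{eq:P}
\m{P}_1(w) &= \m{P}_{1d}/w+\m{P}_{1i}, \nonumber\\
\m{P}_2(w) &= \m{P}_{2d}/(1-w)+\m{P}_{2i}, \nonumber\\
\m{P}(w) &= \big(\m{P}_1(w)^{-1}+\m{P}_2(w)^{-1}\big)^{-1}.
\end{align}
The only further assumption is that $\m{P}_j(w)>0$ for $j=1,2$, or equivalently that $\m{P}_{jd}+\m{P}_{ji}>0$. Each of the four given matrices may be singular. The values $\m{P}(0)$ and $\m{P}(1)$ are defined as limits. The \textit{w}-optimization problem is
\begin{equation} \label{eq:wopt}
\min_{w\in[0,1]} \det\m{P}(w).
\end{equation}

\section{Convexity of the \textit{w}-optimization problem} \label{sec:convex}

We prove that, \textit{under the assumptions of Section~\ref{sec:problem}, both $\det\m{P}(w)$ and $\ln\det\m{P}(w)$ are convex on $[0,1]$.} These functions are smooth on $(0,1)$, so this includes the two inequalities established in \cite{Li2021}:
\begin{equation} \label{eq:goal}
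\frac{d^2}{dw^2}\det\m{P}(w)\geq 0,\qquad
\frac{d^2}{dw^2}\ln\det\m{P}(w)\geq 0 .
\end{equation}
The exponential of a convex function is convex, so it is enough to treat the logarithm. Let $w\in(0,1)$; the argument $w$ is usually suppressed.

\begin{lemma} \label{lm:ls}
If $\m{Q}>0$ and $\m{F}$ has linearly independent rows, then for every vector $\m{x}$,
\begin{equation*}
\m{x}^T(\m{F}\m{Q}^{-1}\m{F}^T)^{-1}\m{x}=\min_{\m{F}\m{z}=\m{x}}\m{z}^T\m{Q}\m{z}.
\end{equation*}
\end{lemma}

\begin{proof}
Put $\m{y}=(\m{F}\m{Q}^{-1}\m{F}^T)^{-1}\m{x}$ and $\m{z}_0=\m{Q}^{-1}\m{F}^T\m{y}$, so that $\m{F}\m{z}_0=\m{x}$. Every $\m{z}$ with $\m{F}\m{z}=\m{x}$, including $\m{z}_0$, satisfies $\m{z}^T\m{Q}\m{z}_0=\m{x}^T\m{y}$. For such $\m{z}$,
\begin{equation*}
\m{z}^T\m{Q}\m{z}=\m{x}^T\m{y}+(\m{z}-\m{z}_0)^T\m{Q}(\m{z}-\m{z}_0),
\end{equation*}
so the minimum is $\m{x}^T\m{y}$.
\end{proof}

We first apply the lemma to the two sources. Write $\m{P}_j=\m{F}_j\m{Q}_j^{-1}\m{F}_j^T$, where
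\begin{align} \label{eq:FQ}
\m{F}_1&=[\,\m{P}_{1d}^{1/2}\;\;\m{P}_{1i}^{1/2}\,], &
\m{Q}_1&=\diag(w\m{I},\m{I}), \nonumber\\
\m{F}_2&=[\,\m{P}_{2d}^{1/2}\;\;\m{P}_{2i}^{1/2}\,], &
\m{Q}_2&=\diag((1-w)\m{I},\m{I}).
\end{align}
The rows of $\m{F}_j$ are independent because $\m{P}_j>0$. Hence the information matrix $\m{H}=\m{P}^{-1}=\m{P}_1^{-1}+\m{P}_2^{-1}$ satisfies
\begin{equation} \label{eq:H}
\m{x}^T\m{H}\m{x}=\min_{\m{F}_1\m{z}_1=\m{F}_2\m{z}_2=\m{x}}
\big(\m{z}_1^T\m{Q}_1\m{z}_1+\m{z}_2^T\m{Q}_2\m{z}_2\big).
\end{equation}

Next let $\m{H}_k>0$ be the leading $k\times k$ block of $\m{H}$. Define the pivots $h_k=\det\m{H}_k/\det\m{H}_{k-1}>0$ for $k=1,\dots,n$, with $\det\m{H}_0=1$. By Cramer's rule, $1/h_k$ is the last diagonal entry of $\m{H}_k^{-1}$. Lemma~\ref{lm:ls}, with $\m{Q}=\m{H}_k$, $\m{F}=[\,0\,\cdots\,0\;\,1\,]$ and the constraint $\m{F}\m{z}=1$, therefore gives
\begin{equation} \label{eq:pivot}
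h_k=\min\{\m{x}^T\m{H}\m{x}:\ x_k=1,\ x_l=0 \text{ for } l>k\}.
\end{equation}

The cost in (\ref{eq:H}) is affine in $w$, and the constraints in (\ref{eq:H}) and (\ref{eq:pivot}) do not involve $w$. Thus $h_k(w)$ is the minimum of a fixed family of affine functions, so it is concave. Since $-\ln$ is convex and decreasing,
\begin{equation} \label{eq:sum}
\ln\det\m{P}(w)=-\sum_{k=1}^{n}\ln h_k(w)
\end{equation}
is convex on $(0,1)$. This proves (\ref{eq:goal}).

Convexity extends to $[0,1]$ by continuity, because the endpoint limits exist and are positive definite. Indeed, by Lemma~\ref{lm:ls}, each $\m{x}^T\m{P}_1^{-1}\m{x}$ is non-negative and non-decreasing in $w$. As $w\to0$, the matrix $\m{P}_1^{-1}$ therefore has a positive semi-definite limit, while $\m{P}_2^{-1}\to(\m{P}_{2d}+\m{P}_{2i})^{-1}>0$. The case $w\to1$ is symmetric, and the proof is complete.

\section{Conclusion}

The \textit{w}-optimization problem is convex because each pivot of $\m{P}(w)^{-1}$ is the value of a least-squares problem whose constraints are fixed and whose weights are affine in $w$. The number of sources plays no role. With one term per source in (\ref{eq:H}), the same proof shows that
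\begin{equation*}
-\ln\det\sum_{j=1}^{N}(\m{P}_{jd}/w_j+\m{P}_{ji})^{-1}
\end{equation*}
is jointly convex in $w_1,\dots,w_N>0$, provided that $\m{P}_{jd},\m{P}_{ji}\geq0$ and $\m{P}_{jd}+\m{P}_{ji}>0$ for every $j$.

\section*{Appendix: Convexity of every even order}

Li proved in \cite{Li2026a} that the fourth derivative of $\ln\det\m{P}$ is non-negative, and conjectured in \cite{Li2026b} that
\begin{equation} \label{eq:conj}
\frac{d^{2k}}{dw^{2k}}\ln\det\m{P}\geq0,\qquad
\frac{d^{2k}}{dw^{2k}}\tr\m{P}\geq0
\end{equation}
for all integers $k\geq1$. The cases $\m{P}_{1d}=\m{P}_{2d}=\m{0}$ and $\m{P}_{1i}=\m{P}_{2i}=\m{0}$ are settled there. We prove (\ref{eq:conj}) for all $w\in(0,1)$ under the assumptions of Section~\ref{sec:problem}. The method is the familiar one, from realization theory, of writing a rational matrix function as a block of the inverse of an affine one.

In every $2\times2$ block partition below, the $(1,1)$ block is $n\times n$. We use two standard block identities \cite{Horn1990}, valid for $\m{M}>0$:
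\begin{align}
\big([\m{M}^{-1}]_{22}\big)^{-1}&=\m{M}_{22}-\m{M}_{21}\m{M}_{11}^{-1}\m{M}_{12}, \label{eq:schur}\\
\det\,[\m{M}^{-1}]_{11}&=\det\m{M}_{22}/\det\m{M}. \label{eq:minor}
\end{align}

\begin{lemma} \label{lm:affine}
There is a $3n\times3n$ matrix $\m{A}(w)$, affine in $w$ and positive definite on $(0,1)$, such that $\m{P}(w)=[\m{A}(w)^{-1}]_{11}$.
\end{lemma}

\begin{proof}
With the notation of (\ref{eq:FQ}), the $2n$ rows of
$\left[\begin{smallmatrix}\m{F}_1&\m{F}_2\\ \m{F}_1&\m{0}\end{smallmatrix}\right]$
are independent. Append rows to obtain a constant invertible $4n\times4n$ matrix $\m{T}$, and set $\m{C}=\m{T}\diag(\m{Q}_1,\m{Q}_2)^{-1}\m{T}^T$. Then $\m{C}^{-1}$ is affine in $w$ and positive definite, and so is $\m{A}=[\m{C}^{-1}]_{22}$. The leading $2n\times2n$ block of $\m{C}$ is
\begin{equation*}
\begin{bmatrix}\m{P}_1+\m{P}_2&\m{P}_1\\ \m{P}_1&\m{P}_1\end{bmatrix}.
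\end{equation*}
Applying (\ref{eq:schur}) to $\m{C}$ gives
\begin{align*}
[\m{A}^{-1}]_{11}&=\m{P}_1-\m{P}_1(\m{P}_1+\m{P}_2)^{-1}\m{P}_1\\
&=\m{P}_1(\m{P}_1+\m{P}_2)^{-1}\m{P}_2=\m{P}. \qedhere
\end{align*}
\end{proof}

Fix $w\in(0,1)$ and factor $\m{A}(w)^{-1}=\m{L}\m{L}^T$ with $\m{L}$ lower triangular. Then $\m{L}^T\m{A}(w+t)\m{L}=\m{I}+t\m{S}$ for a symmetric matrix $\m{S}$ that does not depend on $t$. Since $\m{L}_{12}=\m{0}$, for small $|t|$ we obtain
\begin{equation} \label{eq:local}
\m{P}(w+t)=\m{L}_{11}\,[(\m{I}+t\m{S})^{-1}]_{11}\,\m{L}_{11}^T .
\end{equation}
Expanding the inverse as a geometric series yields
\begin{equation*}
\frac{d^{2k}\m{P}}{dw^{2k}}=(2k)!\;\m{L}_{11}\,[\m{S}^{2k}]_{11}\,\m{L}_{11}^T\geq0,
\end{equation*}
and taking the trace proves the second inequality in (\ref{eq:conj}).

For the first inequality, (\ref{eq:minor}) and (\ref{eq:local}) give
\begin{equation*}
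\det\m{P}(w+t)=\det\m{P}(w)\,\frac{\det(\m{I}+t\m{S}_{22})}{\det(\m{I}+t\m{S})}.
\end{equation*}
The numerator and denominator are products of factors $1+t\lambda$ over the eigenvalues $\lambda$ of $\m{S}_{22}$ and of $\m{S}$, respectively. The derivative of order $2k$ of $\ln(1+t\lambda)$ at $t=0$ is $-(2k-1)!\,\lambda^{2k}$, so
\begin{equation} \label{eq:even}
\frac{d^{2k}}{dw^{2k}}\ln\det\m{P}
=(2k-1)!\,\big(\tr\{\m{S}^{2k}\}-\tr\{(\m{S}_{22})^{2k}\}\big).
\end{equation}
We compare the two traces by the usual argument for Peierls' inequality. Take an orthonormal eigenbasis of $\m{S}_{22}$ and pad each vector with $n$ leading zeros, obtaining $\m{v}_1,\dots,\m{v}_{2n}$. Then
\begin{align*}
\tr\{(\m{S}_{22})^{2k}\}&=\sum_{j}(\m{v}_j^T\m{S}\m{v}_j)^{2k}\\
&\leq\sum_{j}\m{v}_j^T\m{S}^{2k}\m{v}_j\leq\tr\{\m{S}^{2k}\}.
\end{align*}
The first inequality is Jensen's inequality for $s\mapsto s^{2k}$, applied in an orthonormal eigenbasis of $\m{S}$. The second holds because $\m{S}^{2k}\geq0$ and the $\m{v}_j$ are orthonormal. Hence (\ref{eq:even}) is non-negative, and (\ref{eq:conj}) is proved.

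\end{document}
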